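# Uniform estimation of conditional quantiles for time series without mixing or stationarity, with the optimal constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Mwita (2003) gave an almost sure uniform rate for a kernel estimator of the conditional quantile function of a stationary, strongly mixing time series. We remove stationarity and mixing, and determine the best constant in the rate.

We assume that the conditional $\theta$-quantile of $Y_t$ given the whole past is $\mu(X_t)$, where $X_t\in\mathbb R^d$ is predictable and $\mu$ lies in a known Hölder ball of order $s>0$ on a cube. We construct a band that covers $\mu$ with prescribed probability at all points and all sample sizes, whatever the covariate process. If the conditional density is bounded below near the quantile, the error of its midpoint is controlled by the observed occupation counts alone.

For a recurrent Markov autoregression, positive or null, with a continuous positive transition density, the uniform error is almost surely $O((\log N_n/N_n)^{s/(2s+d)})$, where $N_n$ is the number of visits to the cube. On interior compact sets the constant is explicit. Under an additional domination condition on the transition density, no estimator achieves a smaller constant.

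## 1 Introduction

The Value-at-Risk of a position is a conditional quantile of its loss. A risk manager needs it over a whole range of market states, with a statement of its accuracy. The usual theory requires the series to be stationary and to forget its past at a prescribed speed. Neither requirement is easy to check for persistent financial data.

Mwita [19] studied the model
$$Y_t=\mu(X_t)+\sigma(X_t)Z_t, \tag{1.1}$$
where $X_t$ is known at time $t-1$ and the $Z_t$ are iid, independent of the past, with zero $\theta$-quantile. For a stationary strongly mixing series, theorem 2.4 of [19] bounds the uniform error of the kernel quantile estimator with bandwidth $h$ by
$$O\Big(h^2+\sqrt{s_n\log n/(nh^d)}\Big)\quad\text{a.s.} \tag{1.2}$$
The factor $s_n$ is a block length tied to the mixing coefficients. If these decay no faster than geometrically, condition (E2) of [19] forces $s_n>\sqrt n$ for large $n$.

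Honda [12] and Kong, Linton and Xia [15] obtain the rate of the independent case under sufficiently fast polynomial mixing. More recent work under mixing includes Alvarez and Pinto [1] and Lovas and Tukora [17]. Chaouch and Khardani [4] treat quantiles of stationary ergodic data.

Without stationarity, the closest results concern conditional means. Karlsen and Tjøstheim [14] give pointwise theory for null recurrent chains. Gao et al. [11] and Wang and Chan [20] give uniform rates. These papers impose regular variation on the recurrence behaviour. Delattre and Gaïffas [6] obtain pointwise rates in terms of occupation times, for martingale errors.

Exact constants for the uniform error go back to Korostelev [16] and Donoho [7] in Gaussian models. Bertin [3] and Gaïffas [10] extend them to independent random designs. We know of no earlier exact constant for the conditional quantile function of a time series, and of no uniform rate for it under recurrence alone.

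Our estimator inverts a multiscale family of sign tests. For independent data, this idea is due to Dümbgen and Johns [8], and the multiscale calibration follows Dümbgen and Spokoiny [9]. Signs were used under dependence, in linear models, by Coudin and Dufour [5]. Exponential martingales give time-uniform quantile bounds in Howard and Ramdas [13]. What is new here is that a single such procedure reaches the optimal constant, for every $s$ and $d$, with no condition on the speed of recurrence.

Section 2 treats arbitrary predictable covariates. Section 3 shows that the design condition needed for the exact constant holds for recurrent autoregressions. Section 4 proves the lower bound.

### 1.1 Model definition

Let $(\mathcal F_t)$ be a filtration. The response $Y_t\in\mathbb R$ is $\mathcal F_t$-measurable and the covariate $X_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable. We observe $(X_t,Y_t)$ for $t\le n$. Fix $\theta\in(0,1)$, and put $v=\theta(1-\theta)$ and $G=[0,1]^d$.

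For $s>0$, let $\ell$ be the largest integer strictly below $s$. For an $\ell$ times continuously differentiable function $m$, put
$$[m]_s=\max_{|k|=\ell}\ \sup_{x\ne y}\frac{|\partial^km(x)-\partial^km(y)|}{|x-y|^{s-\ell}} .$$
Let $\Sigma$ be the set of functions on $G$ with $[m]_s\le L$. The numbers $s$ and $L>0$ are known. Write $e_t=Y_t-\mu(X_t)$.

**Conditions 1.1**

(M1) $P(e_t\le0\mid\mathcal F_{t-1})=\theta$ on $\{X_t\in G\}$.

(M2) $\mu\in\Sigma$.

(M3) There is a continuous $f>0$ on $G$ with the following property. For each $\epsilon>0$ there is $\delta_\epsilon\in(0,1]$ such that, on $\{X_t\in G\}$,
$$P(a<e_t\le b\mid\mathcal F_{t-1})\ge(1-\epsilon)f(X_t)(b-a),\qquad -\delta_\epsilon\le a<b\le\delta_\epsilon .$$

Model (1.1) satisfies (M1). It satisfies (M3) with $f=f_Z(0)/\sigma$ if $\sigma$ is continuous and positive and the innovation density $f_Z$ is continuous and positive at 0. Note that (M1) conditions on the whole past. This is part of the model of [19], but is not needed for the mixing results in [12, 15].

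### 1.2 The rate and the constant

Let $N_n(B)=\#\{t\le n:X_t\in B\}$ and $N_n=N_n(G)$. The *dyadic cubes* of side $2^{-j}$ are the $2^{jd}$ congruent cubes that partition $G$. The next condition is a property of a single sample path.

**Conditions 1.2**

(D) $N_n\to\infty$, and for a continuous $g>0$ on $G$,
$$\liminf_{n\to\infty}\ \min_Q\frac{N_n(Q)}{N_n\int_Qg}\ge1,$$
where $Q$ ranges over the dyadic cubes of side at least $N_n^{-1/(2s+d)}$.

Following Donoho [7], define
$$A=\sup\Big\{\varphi(0):\ \varphi:\mathbb R^d\to\mathbb R,\ [\varphi]_s\le1,\ \int\varphi^2\le1\Big\}.$$
For $s\le1$ the extremal function has the form $(a-|u|^s)_+$. This gives $A=\{(d+s)(d+2s)/(2s^2V_d)\}^{s/(2s+d)}$, where $V_d$ is the volume of the unit ball.

Define $h_n(x)$ by
$$L^2h_n(x)^{2s+d}\,N_n\,g(x)\frac{f(x)^2}{v}=\frac{2d}{2s+d}\log N_n, \tag{1.3}$$
and put
$$\psi_n(x)=ALh_n(x)^s=A\,L^{\frac d{2s+d}}\left(\frac{2d}{2s+d}\cdot\frac{\theta(1-\theta)}{f(x)^2g(x)}\cdot\frac{\log N_n}{N_n}\right)^{\frac s{2s+d}}. \tag{1.4}$$

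## 2 Estimation via sign statistics

In this section we define the band and its midpoint, and bound their errors. No assumption is made on the law of the covariates.

### 2.1 The estimator

Let $j,k\ge0$ and $r\ge1$ be integers. A *weight of type* $(j,k,r)$ is a function $w$ on $G$ that

- is constant on each dyadic cube of side $2^{-j}$,
- takes values in $2^{-k}\{-r,\dots,r\}$, and
- vanishes outside a block of at most $r\times\dots\times r$ such cubes.

There are at most $2^{jd}(2r+1)^{r^d}$ weights of this type. We give each of them the cost
$$\lambda(w)=jd\log2+r^d\log(2r+1)+2\log\{(j+2)(k+2)(r+1)\}.$$
A function is counted once for each of its types. Then $\sum_we^{-\lambda(w)}\le1$ and $\lambda(-w)=\lambda(w)$.

Let $\kappa(u)=\log\{\theta e^{(1-\theta)u}+(1-\theta)e^{-\theta u}\}$. We have $\kappa(u)\le u^2/8$ by Hoeffding's lemma, and $\kappa(u)\sim vu^2/2$ as $u\to0$. For $m\in\Sigma$, put
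$$T_n(w,m)=\sum_{t\le n,\ X_t\in G}\Big[w(X_t)\big(\mathbf 1\{Y_t\le m(X_t)\}-\theta\big)-\kappa(w(X_t))\Big].$$
The first part of this sum is the kernel estimating function of [19], with a step kernel and a curve $m$ in place of a constant.

For $\alpha\in(0,1)$, define
$$\mathcal C_n=\big\{m\in\Sigma:\ T_n(w,m)\le\lambda(w)+\log(1/\alpha)+\log\log(e+N_n)\ \text{ for all }w\big\}.$$
The band and the estimator are
$$\underline\mu_n(x)=\inf_{m\in\mathcal C_n}m(x),\qquad\overline\mu_n(x)=\sup_{m\in\mathcal C_n}m(x),\qquad\widehat\mu_n=\tfrac12(\underline\mu_n+\overline\mu_n).$$
We set $\widehat\mu_n(x)=0$ if the band is empty or unbounded at $x$. These functions are universally measurable, because the condition $m\in\mathcal C_n$ is Borel in $m$ and the data. The procedure needs no bandwidth and no estimate of $f$ or $g$.

We repeatedly use Ville's inequality: a nonnegative supermartingale with $EV_0\le1$ satisfies $P(\sup_nV_n\ge x)\le1/x$.

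**Theorem 2.1 (Coverage).** *Under (M1) and (M2),*
$$P(\mu\in\mathcal C_n\text{ for all }n)\ge1-\alpha .$$
*Moreover, almost surely on $\{N_n\to\infty\}$, we have $\mu\in\mathcal C_n$ for all large $n$.*

**Proof of theorem 2.1.** By (M1) and the predictability of $X_t$, each $\exp T_n(w,\mu)$ is a martingale with mean one. Hence $V_n=\sum_we^{-\lambda(w)}\exp T_n(w,\mu)$ is a nonnegative martingale with $V_0\le1$. If $V_n\le\alpha^{-1}\log(e+N_n)$, then $\mu\in\mathcal C_n$. By Ville's inequality, $\sup_nV_n$ is at most $1/\alpha$ with probability at least $1-\alpha$, and is finite almost surely. □

### 2.2 Uniform convergence

For $h=2^{-j}$, let $M_n(h)$ be the smallest of the counts $N_n(Q)$ over the dyadic cubes of side $h$. Put
$$S_n(h)=h^s+\sqrt{\log N_n/M_n(h)} .$$

**Theorem 2.2 (Uniform convergence).** *Assume (M1)–(M3). There are constants $c,C>0$, depending only on $d$, $s$, $L$, $\min f$ and $\delta_{1/2}$, such that the following hold almost surely on $\{N_n\to\infty\}$.*

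*(i) For all large $n$ and every dyadic $h$ with $S_n(h)\le c$,*
$$\sup_{G}|\widehat\mu_n-\mu|\le\sup_{m\in\mathcal C_n}\sup_G|m-\mu|\le CS_n(h).$$

*(ii) If the path satisfies (D), then for every compact $G_0$ in the interior of $G$,*
$$\limsup_{n\to\infty}\sup_{G_0}\frac{|\widehat\mu_n-\mu|}{\psi_n}\ \le\ \limsup_{n\to\infty}\sup_{G_0}\frac{\overline\mu_n-\underline\mu_n}{2\psi_n}\ \le\ 1. \tag{2.1}$$

Take $s=2$, and suppose that every dyadic cube of side $h$ contains at least a constant times $nh^d$ observations. Part (i) then gives (1.2) with $s_n$ replaced by 1, however the covariates depend on the past.

The proof uses two lemmas.

**Lemma 2.1.** *Let $(\mathcal G_t)$ be a filtration. For $i$ in a countable set, let $B^i_t\in\mathcal G_t$ and $p^i_t=P(B^i_t\mid\mathcal G_{t-1})$, and let $\nu_i>0$ satisfy $\sum_i\nu_i\le1$. For each $\epsilon\in(0,1)$ there is an almost surely finite $\zeta$ such that, for all $i$ and $n$,*
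$$\Big|\sum_{t\le n}(\mathbf 1_{B^i_t}-p^i_t)\Big|\le\epsilon\sum_{t\le n}p^i_t+\frac{\log(1/\nu_i)+\zeta}{\epsilon}.$$

**Proof of lemma 2.1.** Since $e^{\pm\epsilon}-1\le\pm\epsilon+\epsilon^2$, both processes
$$\exp\Big\{\pm\epsilon\sum_{t\le n}(\mathbf 1_{B^i_t}-p^i_t)-\epsilon^2\sum_{t\le n}p^i_t\Big\}$$
are supermartingales. Sum them over the two signs and over $i$, with weights $\nu_i$. By Ville's inequality this sum has an almost surely finite supremum $e^\zeta$. □

Apply the lemma to the events $\{X_t\in Q,\ e_t\in I\}$. Here $Q$ is a dyadic cube of side $2^{-j}$, and $I=(l2^{-k},(l+1)2^{-k}]\subset(-1,1]$ is a dyadic interval. Take $\nu=2^{-j(d+1)-2k-3}$. If $I\subset[-\delta_\epsilon,\delta_\epsilon]$, then (M3) gives
$$\#\{t\le n:X_t\in Q,\ e_t\in I\}\ge(1-\epsilon)^2\Big(\inf_Qf\Big)|I|\,N_n(Q)-C_\epsilon(j+k)-\zeta_\epsilon . \tag{2.2}$$
The constant $C_\epsilon$ depends only on $\epsilon$ and $d$, and $\zeta_\epsilon$ is almost surely finite.

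**Lemma 2.2.** *(a) Let $B$ be a cube of side $\rho$ and let $[\varphi]_s<\infty$ on $B$. With $C=C(s,d)$, for $|k|\le\ell$ and $x,y\in B$,*
$$\rho^{|k|}\sup_B|\partial^k\varphi|\le C\big(\rho^{-d/2}\|\varphi\|_{L^2(B)}+\rho^s[\varphi]_s\big),$$
$$|\varphi(x)-\varphi(y)|\le C\big(\sup_B|\varphi|+\rho^s[\varphi]_s\big)\big(|x-y|/\rho\big)^{\min(s,1)}.$$

*(b) We have $0<A<\infty$, and $A$ is unchanged if the supremum is restricted to compactly supported $\varphi$.*

**Proof of lemma 2.2.** (a) Rescale to $\rho=1$. Then $\varphi$ is a polynomial of degree at most $\ell$ plus a Taylor remainder whose derivatives up to order $\ell$ are bounded by $C[\varphi]_s$. All norms on these polynomials are equivalent, which gives the first inequality. The second follows from the first if $s>1$, and from the definition if $s\le1$.

(b) A small smooth bump shows that $A>0$. By (a), every admissible $\varphi$ has derivatives up to order $\ell$ bounded by a constant on $\mathbb R^d$. In particular $A<\infty$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi(0)=1$. Leibniz's rule gives $[\chi(\cdot/R)\varphi]_s\le1+O(R^{-(s-\ell)})$. Divide $\chi(\cdot/R)\varphi$ by this bound and let $R\to\infty$. □

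**Proof of theorem 2.2.** Fix a path with $N=N_n\to\infty$, on which $\mu\in\mathcal C_n$ eventually and (2.2) holds for all rational $\epsilon$. The first inequalities in (i) and (ii) then follow from $\underline\mu_n\le\mu\le\overline\mu_n$.

For $m_1,m_2\in\mathcal C_n$, adding the bounds on $T_n(w,m_1)$ and $T_n(-w,m_2)$ gives
$$\begin{aligned}\sum_{t\le n,\ X_t\in G}\Big[w(X_t)\big(\mathbf 1\{Y_t\le m_1(X_t)\}-\mathbf 1\{Y_t\le m_2(X_t)\}\big)&-\kappa(w(X_t))-\kappa(-w(X_t))\Big]\\&\le2\lambda(w)+O(\log\log N).\end{aligned} \tag{2.3}$$

*Part (i).* Put $f_*=\min f$. Choose $\delta=2^{-k}$ with $C_1S_n(h)\le\delta<2C_1S_n(h)$. The constant $C_1\ge1$ will be large, and $c$ is then taken so small that $\delta\le\min(\delta_{1/2},1/f_*)$. Since $1\le M_n(h)\le N$, we have $h^{-d}\le N$ and $\delta\ge N^{-1/2}$. Thus $j+k=O(\log N)$, with a constant independent of $C_1$.

Suppose that some $m\in\mathcal C_n$ has $\Delta=\max_G|m-\mu|\ge2\delta$. Let $Q$ be the dyadic cube of side $h$ containing a maximum point, and put $\rho=\min(1,\Delta^{1/s})$. The ratio $h/\rho$ is as small as we wish when $C_1$ is large and $c$ is small. Apply lemma 2.2(a) on a cube of side $\rho$ lying in $G$ and containing $Q$. It shows that $m-\mu$ varies by at most $\Delta/2$ on $Q$.

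Hence $m-\mu\ge\delta$ on $Q$, or $\mu-m\ge\delta$ on $Q$. We treat the first case. In the second, exchange $m$ and $\mu$ and use the interval $(-\delta,0]$.

We have $\delta N_n(Q)\ge\delta^2N_n(Q)\ge C_1^2\log N$. For large $C_1$ and $n$, (2.2) with $\epsilon=1/2$ therefore gives
$$\#\{t\le n:X_t\in Q,\ 0<e_t\le\delta\}\ge f_*\delta N_n(Q)/8 .$$
Take $w=a\mathbf 1_Q$, where $a$ is the power of two in $(f_*\delta/8,f_*\delta/4]$, and take $m_1=m$, $m_2=\mu$. The left side of (2.3) is at least
$$N_n(Q)\Big(\frac{af_*\delta}8-\frac{a^2}4\Big)\ge\frac{f_*^2\delta^2N_n(Q)}{128}\ge\frac{f_*^2C_1^2}{128}\log N .$$
The right side is $O(\log N)$, with a constant independent of $C_1$. For large $C_1$ this is a contradiction. Therefore $\Delta<4C_1S_n(h)$.

*Part (ii).* Suppose that (2.1) fails. Along a subsequence there are then $x_n\in G_0$ and $m_1,m_2\in\mathcal C_n$ with
$$m_1(x_n)-m_2(x_n)\ge2(1+\epsilon_0)\psi_n(x_n)$$
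for some $\epsilon_0>0$. Put $h=h_n(x_n)$, $\delta=Lh^s$ and $f_n=f(x_n)$.

*Step 1: rescaling.* By (D) and part (i), $\sup_G|m_i-\mu|=O(\delta)$. The functions
$$u\mapsto(m_i-\mu)(x_n+hu)/\delta,\qquad i=1,2,$$
are therefore uniformly bounded. Their seminorms are at most 2, and their domains exhaust $\mathbb R^d$. By lemma 2.2(a) and the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly, with derivatives up to order $\ell$, to limits $D_1$ and $D_2$.

Since $[m_1-m_2]_s\le2L$, the function $\varphi=(D_1-D_2)/2$ has $[\varphi]_s\le1$. Also $\varphi(0)\ge(1+\epsilon_0)A$. By the definition of $A$, there is a box $\Gamma=[-R,R]^d$ with
$$\int_\Gamma\varphi^2>1. \tag{2.4}$$

*Step 2: observations between the two curves.* Fix a rational $\epsilon<1/8$. Choose $\eta\in(0,\epsilon)$ so that $D_1$ and $D_2$ vary by at most $\epsilon/2$ on subcubes of $\Gamma$ of side $\eta$. Let
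$$b=2^{-j}\in(\eta h/2,\eta h],\qquad\delta'=2^{-k}\in(\epsilon\delta/2,\epsilon\delta].$$
Consider the dyadic cubes $Q$ of side $b$ contained in $x_n+h\Gamma$, and write their centres as $x_n+hu_Q$. Their number is bounded in $n$. For large $n$,
$$|m_i-\mu-\delta D_i(u_Q)|\le\epsilon\delta\quad\text{on }Q .$$

Put $t_Q=(|\varphi(u_Q)|-2\epsilon)_+$. If $t_Q>0$, then $m_1-m_2$ has the sign of $\varphi(u_Q)$ throughout $Q$. Take the interval between $\delta D_1(u_Q)$ and $\delta D_2(u_Q)$ and shorten it by $\epsilon\delta$ at each end. It contains boundedly many disjoint dyadic intervals of length $\delta'$, with total length at least $2\delta t_Q$.

If $X_t\in Q$ and $e_t$ lies in one of these intervals, the two indicators in (2.3) differ. By (2.2) and the continuity of $f$, the number of such $t$ is at least
$$(1-3\epsilon)\,2\delta f_nt_Q\,N_n(Q)-O(\log N). \tag{2.5}$$

*Step 3: the weight.* On each $Q$, let $w=w_Q$ have the sign of $\varphi(u_Q)$, with $|w_Q|$ equal to $\delta f_nt_Q/v$ rounded down to a multiple of $\delta'$. Set $w=0$ elsewhere. This weight has type $(j,k,r)$ with $r$ bounded in $n$. The right side of (2.3) is therefore
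$$(1+o(1))\frac{2d}{2s+d}\log N. \tag{2.6}$$

For the left side we use (2.5) and three facts: $w_Q=O(\delta)$, $\delta f_nt_Q\ge v|w_Q|$, and $\kappa(w_Q)+\kappa(-w_Q)\le(1+\epsilon)vw_Q^2$ for large $n$. They give the lower bound
$$(1-7\epsilon)\,v\sum_QN_n(Q)w_Q^2-o(\log N).$$

By (D), $N_n(Q)\ge(1-\epsilon)Ng(x_n)b^d$ for large $n$. Also $|w_Q|\ge(\delta f_n/v)(|\varphi(u_Q)|-C\epsilon)_+$. Comparing the Riemann sum with the integral and using (1.3), the left side of (2.3) is at least
$$\Big(\int_\Gamma\varphi^2-C'\epsilon-o(1)\Big)\frac{2d}{2s+d}\log N .$$
Here $C$ and $C'$ do not depend on $\epsilon$. For small $\epsilon$, this contradicts (2.4) and (2.6). □

## 3 Recurrent autoregressions

In this section $X_t=(Y_{t-1},\dots,Y_{t-d})$, and $Y_t$ has conditional density $q(\cdot\mid X_t)$ given $\mathcal F_{t-1}$. Then $(X_t)$ is a Markov chain. Its $d$-step transition density $p(x',x)$ is a product of $d$ values of $q$.

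**Conditions 3.1**

(R1) $q(y\mid x)$ is continuous and positive on $\mathbb R\times\mathbb R^d$.

(R2) From every initial state, the chain reaches $G$ with probability one.

(R3) There are a compact set $G'$ and a constant $C$ such that $p(x',x)\le C\int_{G'}p(x',z)\,dz$ for all $x'\in\mathbb R^d$ and $x\in G$.

Under (R1), the conditional quantile $\mu$ is unique and continuous, and (M1) and (M3) hold with $f(x)=q(\mu(x)\mid x)$. Condition (R2) says nothing about how long a return takes, and it involves only the dynamics outside $G$.

Condition (R3) is used only for two-sided counts and for the lower bound. In model (1.1) with (R1) and $\inf\sigma>0$, it holds in each of the following cases.

- $d=1$ and $f_Z$ is unimodal. Then $p(x',\cdot)$ is at least a fixed multiple of $p(x',x)$ on a unit interval within $[-2,3]$.
- $\log f_Z$, $\mu/\sigma$ and $\log\sigma$ are Lipschitz. Then the oscillation of $\log p(x',\cdot)$ on $G$ is bounded uniformly in $x'$.

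Under (R1), $p$ is continuous and positive, so the chain is irreducible and compact sets are small. We use three standard facts from Meyn and Tweedie [18, proposition 9.1.7 and theorems 10.0.1 and 17.3.2].

1. With (R2), the chain is Harris recurrent.
2. It has a $\sigma$-finite invariant measure $\pi$, finite on small sets. We normalize it by $\pi(G)=1$.
3. For every $\phi\in L^1(\pi)$,
$$\frac1{N_n}\sum_{t\le n}\phi(X_t)\to\int\phi\,d\pi\quad\text{a.s.} \tag{3.1}$$

The density of $\pi$ is $g_\pi(x)=\int p(x',x)\,\pi(dx')$. It is bounded away from zero on $G$.

**Theorem 3.1.** *Assume (R1) and (R2). Almost surely, (D) holds for every continuous $g$ with $0<g\le g_\pi$. If (R3) also holds, then $g_\pi$ is continuous on $G$, and almost surely*
$$\max_Q\Big|\frac{N_n(Q)}{N_n\int_Qg_\pi}-1\Big|\to0, \tag{3.2}$$
*where $Q$ ranges over the cubes in (D).*

**Proof of theorem 3.1.** By (R2) and the Markov property, $N_n\to\infty$. Put
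$$P_n(Q)=\sum_{t\le n-d}\int_Qp(X_t,x)\,dx .$$
Given $\mathcal F_{t-1}$, the vector $X_{t+d}$ has density $p(X_t,\cdot)$. Apply lemma 2.1 separately to the $d$ residue classes of $t$ modulo $d$. For every rational $\epsilon\in(0,1)$ and every dyadic cube of side $2^{-j}$, it gives
$$|N_n(Q)-P_n(Q)|\le\epsilon P_n(Q)+O(1+j), \tag{3.3}$$
with an almost surely finite constant that is independent of $n$ and $Q$. For the cubes in (D), $j=O(\log N_n)$ and $N_n|Q|\ge N_n^{2s/(2s+d)}$. The last term in (3.3) is therefore $o(N_n|Q|)$, uniformly in $Q$.

For $B\subset G$, put $p_B^-(x')=\inf_{x\in B}p(x',x)$. If $B$ is a dyadic cube, invariance gives $\int p^-_B\,d\pi\le\pi(B)/|B|<\infty$. By (3.1) and (3.3), almost surely for all dyadic $B$,
$$\liminf_{n\to\infty}\min_{Q\subset B}\frac{N_n(Q)}{N_n|Q|}\ge\int p_B^-\,d\pi .$$

As neighbourhoods $B$ decrease to a point $x$, monotone convergence gives $\int p^-_B\,d\pi\uparrow g_\pi(x)$. Let $g\le g_\pi$ be continuous and positive, and let $\epsilon>0$. By compactness of $G$, every dyadic $B$ of a sufficiently small fixed side satisfies
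$$\int p_B^-\,d\pi\ge(1-\epsilon)\sup_Bg .$$
Larger dyadic cubes are unions of these. This proves (D).

Under (R3), invariance gives $\int\sup_{x\in G}p(x',x)\,\pi(dx')\le C\pi(G')<\infty$. Hence $g_\pi$ is continuous, by dominated convergence. Repeating the argument with $\sup_{x\in B}p(x',x)$, and with dominated convergence in place of monotone convergence, gives the upper half of (3.2). □

Theorems 2.2 and 3.1 together yield the following result.

**Corollary 3.1.** *Assume (R1), (R2) and (M2). Almost surely,*
$$\sup_G|\widehat\mu_n-\mu|=O\big((\log N_n/N_n)^{s/(2s+d)}\big),$$
*and (2.1) holds for every continuous $g$ with $0<g\le g_\pi$. If $g_\pi$ is continuous on $G$, in particular under (R3), one may take $g=g_\pi$.*

In the positive recurrent case, $N_ng_\pi$ is asymptotically $n$ times the stationary density. No mixing rate and no moment is required. At the other extreme, the corollary covers the Cauchy random walk, for which $g_\pi=1$ and $N_n$ is only of order $\log n$ in probability.

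## 4 Optimality of the constant

We now show that the bound 1 in (2.1) cannot be lowered. Let $q_0$ satisfy (R1)–(R3), with conditional quantile $\mu_0$. Fix the initial state, and an open ball $U$ whose closure lies in the interior of $G$.

Let $\mathcal P$ be the set of transition densities $q$ that

- satisfy (R1)–(R3),
- agree with $q_0$ for $x\notin U$, and
- have a conditional quantile $\mu$ with $[\mu-\mu_0]_s\le L$.

For $q\in\mathcal P$, the rate $\psi_n$ is formed with the functions $f$ and $g_\pi$ belonging to $q$.

**Theorem 4.1 (Lower bound).** *For every $\epsilon\in(0,1)$ there is a probability measure $\Pi$ on $\mathcal P$, not depending on $n$, such that every sequence of estimators $\widetilde\mu_n$ satisfies*
$$\int P_q\Big(\sup_U\frac{|\widetilde\mu_n-\mu|}{\psi_n}\ge1-\epsilon\Big)\Pi(dq)\to1. \tag{4.1}$$
*If $q_0$ has the form (1.1) with asymmetric Laplace innovations, then $\Pi$ can be carried by models (1.1) with the same $\sigma$ and the same innovation law.*

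If $\mu_0$ is a polynomial of degree at most $\ell$ on $G$, then corollary 3.1 applies to every $q\in\mathcal P$. On the other hand, (4.1) and passage to a subsequence show that, for any estimator and $\Pi$-almost every $q$, the upper limit of the normalized error is almost surely at least $1-\epsilon$. The constant in (1.4) is thus exact, whatever recurrent dynamics satisfying (R3) hold outside $G$.

The proof uses randomly signed bumps, as in Korostelev [16]. Since $N_n$ is random, the prior must contain all scales at once, a device used for individual lower bounds by Antos, Györfi and Kohler [2]. We also use truncated averages of likelihood ratios, as in [9].

### 4.1 Construction of the prior

Choose $\eta\in(0,1)$ so small that
$$(1-\eta)\Big(\frac{1-\eta}{1+\eta}\Big)^s>1-\epsilon. \tag{4.2}$$
Write $f_0(x)=q_0(\mu_0(x)\mid x)$.

**Lemma 4.1.** *For $x\in G$ and small $|u|$ there are positive densities $q_u(\cdot\mid x)$, jointly continuous in $(u,y,x)$, with $\theta$-quantile $\mu_0(x)+u$, that reduce to $q_0$ at $u=0$ and have the following properties. The variable $\xi=\log(q_u/q_0)(Y\mid x)$ satisfies $|\xi|\le B|u|$ for a constant $B$. If $Y\sim q_0(\cdot\mid x)$, then uniformly in $x\in G$ as $u\to0$,*
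$$E\xi=-\tfrac12\mathcal I(x)u^2(1+o(1)), \tag{4.3}$$
*where $\mathcal I$ is continuous and $0<\mathcal I\le(1-\eta)^{-s}f_0^2/v$. In the asymmetric Laplace case, one can take $q_u(y\mid x)=q_0(y-u\mid x)$.*

**Proof of lemma 4.1.** Given $|\xi|\le B|u|$, the identity $Ee^\xi=1$ yields $E\xi=-\frac12E\xi^2+O(|u|^3)$. So it suffices to compute $E\xi^2$.

Let $H$ be continuous on $[0,1]$, with integral zero, and close in $L^2$ to $z\mapsto\theta-\mathbf 1\{z\le\theta\}$. Put $\overline H(z)=-\int_0^zH$. Both $\int H^2$ and $\overline H(\theta)$ are then close to $v$. Let $F_0$ be the distribution function of $q_0$, and set
$$q_u(y\mid x)=q_0(y\mid x)\big[1+\gamma H(F_0(y\mid x))\big],\qquad\gamma=\frac{z-\theta}{\overline H(z)},\qquad z=F_0(\mu_0(x)+u\mid x).$$
The distribution function of $q_u$ at $\mu_0(x)+u$ equals $z-\gamma\overline H(z)=\theta$.

Uniformly in $x\in G$, we have $\gamma/u\to f_0(x)/\overline H(\theta)$. Hence $q_u$ is positive for small $|u|$, $|\xi|\le B|u|$, and
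$$E\xi^2\sim\mathcal I(x)u^2,\qquad\mathcal I=f_0^2\,\overline H(\theta)^{-2}\int H^2 .$$
A close enough choice of $H$ gives the bound on $\mathcal I$.

In the Laplace case, absorb the scale into $\sigma$, so that $f_Z(z)=v\exp\{-z(\theta-\mathbf 1\{z\le0\})\}$. For the shifted density, $|\xi|\le|u|/\sigma(x)$, and $\xi/u\to(\theta-\mathbf 1\{Z\le0\})/\sigma(x)$ almost surely. Thus $\mathcal I=v/\sigma^2=f_0^2/v$. The convergence is uniform because $\xi$ depends on $(u,x)$ only through $u/\sigma(x)$. □

By lemma 2.2(b), choose a compactly supported $\varphi$ with $[\varphi]_s\le1$, $\int\varphi^2\le1$ and $\varphi(0)\ge(1-\eta)A$. Fix $x_0\in U$ and a large integer $i_0$.

For $i\ge i_0$, put $h_i=(1+\eta)^{-i}$. Let $U_i$ be the cube of side $i^{-2}/4$ centred at $x_0+(1/i,0,\dots,0)$. In $U_i$, place a grid of points $x_{ij}$, $j\le K_i$, with spacing $R'h_i$, where $R'$ is a large constant. Then
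$$\log K_i\sim d\log(1/h_i).$$
Define
$$\varphi_{ij}(x)=Lh_i^s\,\varphi\Big(\frac{x-x_{ij}}{h_i}\Big),\qquad D=\sum_{i\ge i_0}\sum_{j\le K_i}\omega_{ij}\varphi_{ij},$$
where the $\omega_{ij}$ are independent fair signs.

We check that $[D]_s\le L$. For large $i_0$, all supports lie in $U$. Any two of them, from generations $i$ and $i'$, are at distance at least $(R'/2)\max(h_i,h_{i'})$. The derivatives of order $\ell$ of $\varphi_{ij}$ are $O(h_i^{s-\ell})$. So for large $R'$, the Hölder quotient between points of different supports is at most $L$. For any other pair of points it is the quotient of a single bump. The series converges in $C^\ell$, and the bound passes to the limit.

Let $q(\cdot\mid x)=q_{D(x)}(\cdot\mid x)$ on $G$, and $q=q_0$ elsewhere. For large $i_0$ we have $\frac12\le q/q_0\le2$, so (R1) and (R3) are preserved. Condition (R2) is unaffected. Hence $q\in\mathcal P$, with $\mu=\mu_0+D$.

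Let $\Pi$ be the law of $q$, and let $\mathbb P$ be the joint law of the signs and the data.

### 4.2 Recovery of the signs

Put
$$J_{ij}(n)=\sum_{t\le n}\mathcal I(X_t)\varphi_{ij}(X_t)^2,\qquad E_{i,n}=\Big\{\max_jJ_{ij}(n)\le2(1-\eta)\log K_i\Big\}.$$

**Lemma 4.2.** *If $i_0$ is large enough, there are $c,C>0$ such that, for all $i\ge i_0$, all $n$, and all guesses $\widehat\omega_{ij}$ based on the first $n$ observations,*
$$\mathbb P\big(\widehat\omega_{ij}=\omega_{ij}\text{ for all }j,\ E_{i,n}\big)\le CK_i^{-c}.$$

**Proof of lemma 4.2.** Condition on the signs of the other generations, and drop the index $i$. Define
$$\Lambda_j^\pm(t)=\prod_{t'\le t}\frac{q_{\pm\varphi_j(X_{t'})}}{q_0}(Y_{t'}\mid X_{t'}),$$
where the factor is 1 if $\varphi_j(X_{t'})=0$.

*Step 1: the posterior.* The supports are disjoint, so the likelihood factorizes over $j$. Given the data, the signs are independent, with odds $\Lambda_j^+(n):\Lambda_j^-(n)$. The posterior probability of guessing all of them is therefore at most $\exp(-\sum_j\varrho_j)$, where
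$$\varrho_j=\frac{\min(\Lambda_j^+(n),\Lambda_j^-(n))}{\Lambda_j^+(n)+\Lambda_j^-(n)} .$$
It suffices to prove that, for every fixed sign vector $\omega$,
$$P_\omega\Big(E_n,\ \sum_j\varrho_j<K^{\eta/2}/16\Big)\le CK^{-c}. \tag{4.4}$$

*Step 2: removing one bump.* Let $P_{\omega,j}$ be the law obtained by setting $\omega_j=0$. Under $P_\omega$, the process $W_j=1/\Lambda_j^{\omega_j}$ is the likelihood ratio martingale of $P_{\omega,j}$. Put $\beta=K^{1-5\eta/6}$, and let $\tau_j$ be the first time at which $W_j>\beta$. The stopped value $\widetilde W_j=W_j(n\wedge\tau_j)$ has mean 1 and is at most $2\beta$.

At each time, at most one of the martingales $W_j$ moves. The $\widetilde W_j$ are therefore uncorrelated, and each has variance at most $2\beta$. Chebyshev's inequality gives
$$P_\omega\Big(\sum_j\widetilde W_j<K/2\Big)\le8K^{-5\eta/6}. \tag{4.5}$$

*Step 3: atypical indices.* Call $j$ *atypical* if there is $t\le n\wedge\tau_j$ with $J_j(t)\le2\log K$ such that, for one of the two signs,
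$$|\log\Lambda_j^\pm(t)+J_j(t)/2|>\tfrac\eta6\log K .$$

Work under $P_{\omega,j}$. By (4.3), when $i_0$ is large, the compensator of $\log\Lambda^\pm_j$ differs from $-J_j/2$ by at most $\frac\eta{12}\log K$ as long as $J_j\le2\log K$.

Let $Z(t)$ be the martingale part of $\log\Lambda_j^\pm$. The increments of $\log\Lambda_j^\pm$ are bounded by $B|\varphi_j(X_t)|$. By Hoeffding's lemma, for every real $a$,
$$\exp\Big\{aZ(t)-\frac{a^2B^2J_j(t)}{2\min\mathcal I}\Big\}$$
is a supermartingale. Ville's inequality, optimized over $a$, gives
$$P_{\omega,j}(j\text{ is atypical})\le4K^{-c_1},\qquad c_1=\frac{\eta^2\min\mathcal I}{576B^2}.$$

The event that $j$ is atypical is determined at time $n\wedge\tau_j$. This probability thus equals $E_\omega[\widetilde W_j\mathbf 1\{j\text{ atypical}\}]$. By Markov's inequality,
$$P_\omega\Big(\sum_{j\text{ atypical}}\widetilde W_j>K/4\Big)\le16K^{-c_1}. \tag{4.6}$$

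*Step 4: conclusion.* Outside the events in (4.5) and (4.6), the typical indices have total $\widetilde W_j$ at least $K/4$. So there are at least $K/(8\beta)=K^{5\eta/6}/8$ of them.

On $E_n$, a typical index satisfies $W_j(n\wedge\tau_j)\le K^{1-\eta+\eta/6}=\beta$. Hence $\tau_j>n$. Typicality at time $n$ then gives $|\log(\Lambda_j^+(n)/\Lambda_j^-(n))|\le\frac\eta3\log K$, and so $\varrho_j\ge K^{-\eta/3}/2$. Summing over the typical indices gives $\sum_j\varrho_j\ge K^{\eta/2}/16$. This proves (4.4). □

**Proof of theorem 4.1.** Take $\widehat\omega_{ij}$ to be the sign of $\widetilde\mu_n(x_{ij})-\mu_0(x_{ij})$. Let $i_n$ be the least $i$ with $h_i\le(1-\eta)h_n(x_0)$. Under $\mathbb P$, almost surely $i_n\to\infty$ and
$$\log K_{i_n}\sim\frac d{2s+d}\log N_n .$$

The supports of generation $i$ shrink to $x_0$. Since $D(x_0)=0$, we have $f(x_0)=f_0(x_0)$. Apply (3.2) to dyadic cubes whose side is a small fixed multiple of $h_{i_n}$, and then let that multiple tend to zero. Almost surely,
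$$\begin{aligned}\max_jJ_{i_nj}(n)&\le(1+o(1))\,\mathcal I(x_0)\,g_\pi(x_0)\,N_nL^2h_{i_n}^{2s+d}\\&\le(1+o(1))(1-\eta)^{s+d}\,\frac{2d}{2s+d}\log N_n,\end{aligned}$$
where the second line uses (1.3) and the bound on $\mathcal I$. Since $s+d>1$, the event $E_{i_n,n}$ holds for all large $n$.

Next, $h_{i_n}>\frac{1-\eta}{1+\eta}h_n(x_0)$. By (4.2) and the continuity of $f$ and $g_\pi$, almost surely for all large $n$,
$$Lh_{i_n}^s\varphi(0)>(1-\epsilon)\psi_n(x_{i_nj})\quad\text{for every }j .$$
For such $n$, a normalized error below $1-\epsilon$ forces all signs of generation $i_n$ to be guessed correctly.

For any fixed $i_1\ge i_0$, lemma 4.2 and a union bound over the generations now give
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_U\frac{|\widetilde\mu_n-\mu|}{\psi_n}<1-\epsilon\Big)\le C\sum_{i\ge i_1}K_i^{-c}.$$
The $K_i$ grow exponentially, so the right side tends to zero as $i_1\to\infty$. This proves (4.1). The last assertion of the theorem follows by using the shift family of lemma 4.1. □

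## 5 Conclusion

For a conditional quantile in a known Hölder ball, the mixing factor in theorem 2.4 of [19] can be removed, and stationarity can be dropped. In a Markov autoregression with a continuous positive transition density, recurrence alone gives the rate $(\log N_n/N_n)^{s/(2s+d)}$. Under (R3), the constant in (1.4) is optimal on interior compact sets. The band that achieves it is valid at every sample size.

The results have limits. The procedure uses $s$ and $L$, and we give no efficient algorithm for computing it. The level $\theta$ is fixed. Within the smaller model (1.1) with iid innovations, optimality of the constant is proved only for asymmetric Laplace innovations. For other innovation laws, an estimator that exploits the iid structure may have a smaller constant.

## References

[1] Alvarez, L. and Pinto, C. (2023), A maximal inequality for local empirical processes under weak dependence, arXiv:2307.01328.

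[2] Antos, A., Györfi, L. and Kohler, M. (2000), Lower bounds on the rate of convergence of nonparametric regression estimates, *J. Statist. Plann. Inference* **83**, 91–100.

[3] Bertin, K. (2004), Minimax exact constant in sup-norm for nonparametric regression with random design, *J. Statist. Plann. Inference* **123**, 225–242.

[4] Chaouch, M. and Khardani, S. (2013), Kernel-smoothed conditional quantiles of randomly censored functional stationary ergodic data, arXiv:1304.4304.

[5] Coudin, E. and Dufour, J.-M. (2009), Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form, *Econometrics Journal* **12**, S19–S49.

[6] Delattre, S. and Gaïffas, S. (2011), Nonparametric regression with martingale increment errors, *Stochastic Process. Appl.* **121**, 2899–2924.

[7] Donoho, D. L. (1994), Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probab. Theory Related Fields* **99**, 145–170.

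[8] Dümbgen, L. and Johns, R. B. (2004), Confidence bands for isotonic median curves using sign tests, *J. Comput. Graph. Statist.* **13**, 519–533.

[9] Dümbgen, L. and Spokoiny, V. G. (2001), Multiscale testing of qualitative hypotheses, *Ann. Statist.* **29**, 124–152.

[10] Gaïffas, S. (2007), Sharp estimation in sup norm with random design, *Statist. Probab. Lett.* **77**, 782–794.

[11] Gao, J., Kanaya, S., Li, D. and Tjøstheim, D. (2015), Uniform consistency for nonparametric estimators in null recurrent time series, *Econometric Theory* **31**, 911–952.

[12] Honda, T. (2000), Nonparametric estimation of a conditional quantile for α-mixing processes, *Ann. Inst. Statist. Math.* **52**, 459–470.

[13] Howard, S. R. and Ramdas, A. (2022), Sequential estimation of quantiles with applications to A/B testing and best-arm identification, *Bernoulli* **28**, 1704–1728.

[14] Karlsen, H. A. and Tjøstheim, D. (2001), Nonparametric estimation in null recurrent time series, *Ann. Statist.* **29**, 372–416.

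[15] Kong, E., Linton, O. and Xia, Y. (2010), Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model, *Econometric Theory* **26**, 1529–1564.

[16] Korostelev, A. P. (1993), An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Theory Probab. Appl.* **38**, 737–743.

[17] Lovas, A. and Tukora, M. (2026), Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974.

[18] Meyn, S. and Tweedie, R. L. (2009), *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press.

[19] Mwita, P. N. (2003), *Semiparametric estimation of conditional quantiles for time series, with applications in finance*, Dissertation, Universität Kaiserslautern.

[20] Wang, Q. and Chan, N. (2014), Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression, *Bernoulli* **20**, 207–230.
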